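# How much should a factor model be overfitted? Minimax regret of low-rank plus diagonal covariance estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Overfitted factor models fit $H$ latent components when only $k\le H$ are present. Existing theory, including that for the EigenBayes method of Mauri and Dunson (2026), gives conditions under which the surplus is harmless. We show that a large surplus is necessary when factors may be weak. We consider $n$ Gaussian observations in dimension $p\asymp n$, with spherical noise, $k$ factors of arbitrary strength, and $k\le H\le c_0p$ for a small constant $c_0$. Regret is measured against the best choice of eigenvalues for the sample eigenvectors. Every rank-$H$ plus diagonal estimator has worst-case regret at least a constant times
$$n^{-2/3}\big(k^{2/3}+k^2H^{-1/3}\big)$$
under Stein, predictive log-likelihood and squared Frobenius loss. This covers the mean of any $H$-factor posterior that is independent across outcomes. For Stein's loss and $\lim p/n\neq1$, we construct an estimator that attains the bound up to logarithmic factors. In that setting, for $k^4\le c_0p$ and up to logarithms, the unrestricted minimax rate is reached exactly when $H\gtrsim k^4$, and fitting the true rank loses a factor $k$. If the true rank may be as large as $H$, vanishing regret requires $H=o(n^{2/5})$.

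## 1 Introduction

A Gaussian factor model with spherical noise specifies independent observations
$$y_i\sim N_p(0,\Theta),\qquad \Theta=\Lambda\Lambda^\top+\sigma^2I_p,\qquad \Lambda\in\mathbb R^{p\times k},\qquad (i=1,\dots,n).\tag{1}$$
Since $k$ is hard to determine, it is common to fit $H\ge k$ columns and shrink those that appear redundant (Bhattacharya and Dunson, 2011). Building on Chattopadhyay et al. (2024), Mauri and Dunson (2026) do this with a posterior that is independent across outcomes and has spectrally calibrated hyperparameters. Their estimator, EigenBayes, is a matrix of rank at most $H$ plus a diagonal matrix. For finitely many factors whose eigenvalues grow like $p$, and $H=O(n^{2/5})$, they prove that it behaves like the spectral estimator with the true rank. Their main motivation, however, is low signal-to-noise data, which this theory excludes. We ask how far such guarantees can extend there, under any tuning.

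Other analyses of overestimated rank also treat the extra components as a nuisance (Moon and Weidner, 2015; Barigozzi and Cho, 2020; Liao et al., 2026). For fixed rank and fixed spike sizes, Donoho et al. (2018) derive asymptotically optimal shrinkers, which collapse the sample eigenvalues in the bulk to a common value. Ledoit and Wolf (2018) prove first-order optimality of full-rank shrinkage under Stein's loss divided by $p$. Lin and Pan (2024) obtain rates for oracle shrinkage under regularity conditions that exclude spikes. Closest to our mechanism, Bloemendal et al. (2016) show for fixed rank that eigenvectors near the spectral edge lean towards a spike close to the threshold of Baik et al. (2005). Haas et al. (2026) study how enlarged sample subspaces approximate the population components. To our knowledge, the minimax cost of a rank restriction has not been determined.

We determine this cost jointly in $k$, $H$ and $n$. The lower bound holds whenever $p/n$ has a positive finite limit and $k\le H\le c_0p$. It allows arbitrary estimated loadings and residual variances, so no refinement of outcome-specific or entrywise shrinkage avoids it. For Stein's loss and $\lim p/n\ne1$, it is sharp up to logarithms. With weak factors, the true rank is therefore not the right working rank.

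## 2 Method

### 2.1 Notation

Let $Y\in\mathbb R^{n\times p}$ be the data matrix, $m=\min(n,p)$ and $N=\max(n,p)$. The singular values of $Y$ are $d_1\ge\dots\ge d_m$, with right singular vectors $v_1,\dots,v_m$, and $t_j=d_j^2/N$. We write $s_j(A)$ for the $j$-th singular value of a matrix $A$ and $\|A\|$ for its spectral norm. Let $\mu$ be the Marchenko–Pastur law with ratio $m/N$ and unit mean. Its support is $[t_-,t_+]$, where $t_\pm=(1\pm\sqrt{m/N})^2$. The positive constants $c,C$ depend only on $\lim p/n$ and may change between lines.

### 2.2 General methodology

Let $\mathcal M_k$ be the set of covariances in (1), and let
$$\mathcal F_H=\{\hat\Lambda\hat\Lambda^\top+\hat\Sigma:\ \hat\Lambda\in\mathbb R^{p\times H},\ \hat\Sigma\text{ diagonal and positive definite}\}.$$
The EigenBayes point estimate lies in $\mathcal F_H$. So does the mean of $\Lambda\Lambda^\top+\Sigma$ under any $H$-factor posterior with independent rows $\lambda_j^\top$ of $\Lambda$, because then $E(\lambda_j^\top\lambda_{j'})=E(\lambda_j)^\top E(\lambda_{j'})$ for $j\ne j'$.

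We consider three losses:
$$\ell_S(A,\Theta)=\operatorname{tr}(A\Theta^{-1})-\log\det(A\Theta^{-1})-p,\qquad \ell_P(A,\Theta)=\ell_S(\Theta,A),\qquad \ell_F(A,\Theta)=\sigma^{-4}\|A-\Theta\|_F^2 .$$
The first is Stein's loss. The second is twice the expected log-likelihood lost on a new observation.

Let $\mathcal S(Y)$ be the set of positive definite matrices that have $v_1,\dots,v_m$ as eigenvectors and are scalar on their orthogonal complement. The regret of a positive definite estimator is
$$\operatorname{Reg}_\ell(\hat\Theta)=\ell(\hat\Theta,\Theta)-\min_{A\in\mathcal S(Y)}\ell(A,\Theta).$$
The minimizer is the usual oracle of nonlinear shrinkage. The regret is not divided by $p$. We study
$$\mathfrak R_\ell(k,H)=\inf_{\hat\Theta\in\mathcal F_H}\ \sup_{\Theta\in\mathcal M_k}E\operatorname{Reg}_\ell(\hat\Theta),$$
and write $\mathfrak R_\ell(k,\infty)$ when the infimum runs over all estimators.

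### 2.3 Selection of the shrinkage values

Under Stein's loss, the oracle gives $v_l$ the eigenvalue $1/x_l$, where $x_l=v_l^\top\Theta^{-1}v_l$. To estimate $x_l$ when $m<N$, define
$$\Phi_l(t)=(N-m)\log t+2\sum_{j\ne l}\log|t-t_j|,\qquad G_l(x)=\sup_{t>0}\big\{\Phi_l(t)-\Phi_l(t_l)-Nx(t-t_l)\big\}.$$
Let $\hat x_l$ be the smallest minimizer of the convex function $G_l$ on $[t_-/(2t_l),\,2t_+/t_l]$. Following Gavish and Donoho (2014), let $\hat\sigma^2=t_{\lceil m/2\rceil}/\operatorname{median}(\mu)$. Our estimator is
$$\hat\Theta_H=\hat\sigma^2I_p+\sum_{l=1}^H\big(1/\hat x_l-\hat\sigma^2\big)_+v_lv_l^\top\in\mathcal F_H .\tag{2}$$
It requires neither $k$ nor $\sigma^2$.

Up to an $O(1/N)$ term, $\Phi_l'(t_l)/N$ is the raw estimate of $x_l$ proposed by Stein (1986). We use instead a slope of the least concave majorant of $\Phi_l$. The analysis rests on the law of one singular value given the others and the singular vectors, an idea used for testing by Choi et al. (2017).

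## 3 Theoretical Support

**Assumption 1.** The data follow (1), with no condition on the size of $\Lambda$.

**Assumption 2.** As $n\to\infty$, $p/n\to\gamma\in(0,\infty)$.

**Assumption 3.** $1\le k\le H\le c_0p$, where $c_0>0$ is a sufficiently small constant depending on $\gamma$.

All statements are for $n$ sufficiently large. The first describes our least favourable example, in which $k$ equal factors sit slightly above the spectral threshold.

**Proposition 1.** Under Assumption 2, there are constants $C_0\ge2$ and $\epsilon_0>0$ such that the following holds. Let $R$ be an integer with $C_0k\le R\le\epsilon_0^3p$, and put
$$\epsilon=(R/p)^{1/3},\qquad \theta=(1+\epsilon)\sqrt{p/n}.$$
Let $\Theta=I_p+\theta P$, where $P$ is a uniformly random orthogonal projection of rank $k$. Then

(a) $\displaystyle E\sum_{j\le R}\operatorname{var}(v_j^\top Pv_j\mid Y)\ge ck\epsilon^2/R$;

(b) with probability at least $c$, $\ E(v_j^\top Pv_j\mid Y)\ge ck\epsilon/R$ for every $j\le R$.

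Although $P$ has rank $k$, part (b) shows that the signal is spread over $R$ sample eigenvectors. An estimator of rank $H\le R/2$ must omit half of them, and we show that its diagonal part cannot compensate.

**Theorem 1.** Under Assumptions 1–3, for each $\ell\in\{\ell_S,\ell_P,\ell_F\}$,
$$\mathfrak R_\ell(k,\infty)\ge c\,(k/n)^{2/3},\qquad \mathfrak R_\ell(k,H)\ge c\,n^{-2/3}\big(k^{2/3}+k^2H^{-1/3}\big).$$

**Theorem 2.** Suppose Assumptions 1–3 hold with $\gamma\ne1$, and let $K=k+\log^9N$. The estimator (2) satisfies
$$\sup_{\Theta\in\mathcal M_k}E\operatorname{Reg}_{\ell_S}(\hat\Theta_H)\le C(\log n)^2\,n^{-2/3}\big(K^{2/3}+K^2H^{-1/3}\big).$$

The two bounds differ by at most $C\log^{20}n$, and by at most $C\log^2n$ when $k\ge\log^9n$. Comparing them gives the following.

**Corollary 1.** Suppose Assumptions 1–3 hold with $\gamma\ne1$, and take $\ell=\ell_S$.

(a) If $k^4\le c_0p$, then, within factors $C\log^{20}n$, $\mathfrak R_\ell(k,\infty)$ equals $(k/n)^{2/3}$ and
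$$\frac{\mathfrak R_\ell(k,H)}{\mathfrak R_\ell(k,\infty)}\quad\text{equals}\quad1+\Big(\frac{k^4}{H}\Big)^{1/3}.$$

(b) $\mathfrak R_\ell(H,H)\to0$ only if $H=o(n^{2/5})$, and it does so if $H=o(n^{2/5}\log^{-6/5}n)$.

**Remark 1.** Mauri and Dunson suggest taking $H$ to be an estimated rank plus 10, or $\lfloor\sqrt p\rfloor$. In the setting of Corollary 1(a), and up to logarithms, $H=k+10$ loses a factor $k$ even when $k$ is known. The choice $H=\lfloor\sqrt p\rfloor$ permits the optimal rate exactly when $k\lesssim n^{1/8}$. By Theorem 1, it permits vanishing regret only if $k=o(n^{5/12})$.

**Remark 2.** The exponent in Corollary 1(b) is the one in their growth condition, but the statements differ. Our examples violate their strong-factor assumption and do not contradict their theorems. They show that if the $H$ columns may all hold weak factors, no estimator in $\mathcal F_H$ has vanishing regret once $H\gtrsim n^{2/5}$.

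**Remark 3.** The term $k^2H^{-1/3}$ does not come from the oracle's knowledge of $\Theta$. The proof establishes it as an excess risk over the Bayes rule for the prior of Proposition 1, which is a genuine estimator.

## 4 Discussion

For weak factors, overfitting recovers signal that sampling has spread across eigenvectors near the spectral edge. A full posterior mean can retain this signal by averaging over loading matrices, which raises its rank. A posterior that is independent across outcomes cannot do so, and must use extra columns.

Several questions remain. We have not removed the logarithms, and the upper bound is proved only for Stein's loss, spherical noise and $\gamma\ne1$. The lower bound holds for any larger model, including heteroscedastic ones, but need not be sharp there. Finally, we do not claim that EigenBayes attains the rate. It would be useful to build the shrinkage values in (2) into a conjugate prior.

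## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electron. J. Stat.* 14.

Bhattacharya, A. and Dunson, D. B. (2011). Sparse Bayesian infinite factor models. *Biometrika* 98.

Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Relat. Fields* 164.

Bloemendal, A. and Virág, B. (2016). Limits of spiked random matrices II. *Ann. Probab.* 44.

Chattopadhyay, S., Zhang, A. R. and Dunson, D. B. (2024). Blessing of dimension in Bayesian inference on covariance matrices. arXiv:2404.03805.

Choi, Y., Taylor, J. and Tibshirani, R. (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. *Ann. Statist.* 45.

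Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Donoho, D. L., Gavish, M. and Johnstone, I. M. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46.

Gavish, M. and Donoho, D. L. (2014). The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inf. Theory* 60.

Götze, F. and Tikhomirov, A. (2011). On the rate of convergence to the Marchenko–Pastur distribution. arXiv:1110.1284.

Haas, I.-B., Meier, M., Nakatsukasa, Y. and Park, T. (2026). SuperPCA: subspace analysis and an efficient algorithm for high-dimensional PCA. arXiv:2609.26406.

Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* 24.

Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.* 15.

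Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

Mauri, L. and Dunson, D. B. (2026). Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage. arXiv:2606.19540.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83.

Stein, C. (1986). Lectures on the theory of estimation of many parameters. *J. Soviet Math.* 34.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* 128.

# Supplementary material

## A Proof of the theoretical results

Write $Y=Z\Theta^{1/2}$, where $Z$ has independent standard normal entries. We use the following standard bound (Davidson and Szarek, 2001). For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\{s_1>\sqrt a+\sqrt b+u\}$ and $\{s_b<\sqrt a-\sqrt b-u\}$ has probability at most $e^{-u^2/2}$.

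### A.1 Proofs of the main results

#### Proof of Proposition 1

Complete $v_1,\dots,v_m$ to an orthogonal matrix $V$, and set $d_j=0$ for $j>m$. Let $Q=V^\top PV$, let $Q_R$ be its leading $R\times R$ block, and put $z_j=(d_j-\sqrt n-\sqrt p)/\sqrt p$.

*Step 1: moments.* Lemma 1 provides a random variable $\Gamma$ with $E\Gamma\le CC_0^{-2/3}\epsilon^2$. Apply (10) to $v_1$, to $v_j$, and to a unit vector in $\operatorname{span}(v_1,\dots,v_R)$ with $v^\top Pv=\|Q_R\|$. This gives
$$z_1\le\Gamma+\epsilon^2,\qquad z_j\le\Gamma+\epsilon Q_{jj}/2,\qquad \|Q_R\|^2/32\le\Gamma-z_R+2\epsilon^2 .$$
The average of $z_1,\dots,z_{2R}$ is at most $(z_1+z_R)/2$, so Lemma 2 gives $Ez_R\ge-C\epsilon^2$. Using also the second bound in Lemma 2, for $C_0$ large we obtain
$$E(z_1-z_R)\le C\epsilon^2,\qquad E\|Q_R\|^2\le C\epsilon^2,\qquad E\sum_{j\le k}Q_{jj}\ge ck\epsilon .\tag{3}$$
These constants do not depend on $C_0$.

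*Step 2: integration by parts.* Put $\beta=\theta/(1+\theta)$, so that $\Theta^{-1}=I-\beta P$. Given $Y$, the density of $Q$ relative to the uniform law is proportional to $\exp(\beta\sum_jd_j^2Q_{jj}/2)$.

Let $\mathcal G$ be generated by $Y$ and the eigenvalues of $Q_R$, and let $E'$ denote expectation given $\mathcal G$. Conjugation by $O(R)\oplus I$ preserves the uniform law and the entries $Q_{jj}$ with $j>R$. Hence, given $\mathcal G$, the matrix $Q_R$ has density proportional to $\exp(\beta\sum_{j\le R}d_j^2Q_{jj}/2)$ on its orbit.

For distinct $i,j\le R$, let $\partial_{ij}$ be the derivative along conjugation by rotations of the $(i,j)$ plane:
$$\partial_{ij}Q_{ii}=2Q_{ij}=-\partial_{ij}Q_{jj},\qquad \partial_{ij}Q_{ij}=Q_{jj}-Q_{ii},\qquad \partial_{ij}Q_{il}=Q_{jl}\quad(l\ne i,j).$$
With $c_{ij}=\beta(d_i^2-d_j^2)$, invariance of Haar measure gives, for smooth $f$,
$$E'(\partial_{ij}f+c_{ij}Q_{ij}f)=0 .\tag{4}$$
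Put $\xi_j=E'Q_{jj}$ and $\Delta=c_{1R}$. Taking $f=Q_{ij}$ in (4) yields
$$0\le\xi_i-\xi_j=c_{ij}E'Q_{ij}^2\le\Delta\,E'Q_{ij}^2\qquad(i<j\le R).\tag{5}$$
The same argument on $O(p)$, given only $Y$, shows that $\bar\xi_j=E(Q_{jj}\mid Y)$ is nonincreasing in $j\le p$.

*Step 3: an event of constant probability.* Define
$$S=\sum_{i\le k<j\le R}(\xi_i-\xi_j)=R\sum_{i\le k}\xi_i-k\operatorname{tr}Q_R .$$
Since $Q_R$ is positive semidefinite of rank at most $k$, we have $0\le S\le R\operatorname{tr}Q_R\le Rk\|Q_R\|$. By (3), $ES\ge Rk\epsilon(c-Ck/R)\ge cRk\epsilon$ for $C_0$ large, and $ES^2\le C(Rk\epsilon)^2$.

Also $\Delta\le2d_1\sqrt p\,(z_1-z_R)$, and $d_1\le C\sqrt p$ with probability tending to one. By the Paley–Zygmund and Markov inequalities, the $\mathcal G$-measurable event
$$\mathcal A=\{S\ge cRk\epsilon,\ \ \|Q_R\|\le C\epsilon,\ \ \Delta\le Cp\epsilon^2\}$$
has probability at least $c$. On $\mathcal A$ we have $R+\Delta\|Q_R\|\le CR$ and $\operatorname{tr}Q_R\ge ck\epsilon$.

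*Step 4: part (b).* Since $Q_R^2\preceq\|Q_R\|Q_R$, summing (5) with $j=R$ gives
$$\operatorname{tr}Q_R-R\xi_R\le\Delta\|Q_R\|\,\xi_R .$$
Thus $\xi_R\ge ck\epsilon/R$ on $\mathcal A$, and so $\bar\xi_R\ge c(k\epsilon/R)\Pr(\mathcal A\mid Y)$. The last factor is at least $\Pr(\mathcal A)/2$ with probability at least $\Pr(\mathcal A)/2$. Monotonicity of $\bar\xi_j$ proves (b).

*Step 5: part (a).* Fix $i\le R$. With sums over $j\le R$, $j\neq i$, define
$$\mathcal V=\sum_jQ_{ij}\partial_{ij},\qquad T_i=\sum_jQ_{ij}^2,\qquad W=\sum_j\big(Q_{jj}-Q_{ii}+c_{ij}Q_{ij}^2\big).$$
Applying (4) to $Q_{ij}f$ and summing gives $E'(\mathcal Vf)=-E'(fW)$. In particular, $E'W=0$.

Let $w=(Q_{ij})_{j\ne i}$, and let $Q^-$ be $Q_R$ without row and column $i$. Then
$$\mathcal VQ_{ii}=2T_i,\qquad \mathcal VQ_{jj}=-2Q_{ij}^2,\qquad \mathcal Vw=(Q^--Q_{ii}I)w,$$
and $\|Q^--Q_{ii}I\|\le\|Q_R\|$. It follows that
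$$E'(Q_{ii}W)=-2E'T_i,\qquad E'W^2=-E'(\mathcal VW)\le2(R+\Delta\|Q_R\|)\,E'T_i .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{var}(Q_{ii}\mid\mathcal G)\ge\frac{2E'T_i}{R+\Delta\|Q_R\|}.$$
On $\mathcal A$, (5) gives $\sum_iE'T_i\ge S/\Delta\ge ck\epsilon^2$. Since $E\operatorname{var}(Q_{ii}\mid Y)\ge E\operatorname{var}(Q_{ii}\mid\mathcal G)$, part (a) follows. ∎

#### Proof of Theorem 1

Use the prior and notation of Proposition 1. Put $g(q)=1/(1-\beta q)$ for $\ell_S$, and $g(q)=1+\theta q$ for the other two losses. On $[0,1]$, both $g$ and $g'$ lie between positive constants, and $g(0)=1$. The oracle $\Theta^*$ has eigenvalue $g(Q_{jj})$ along $v_j$ for $j\le m$.

The Bayes rule $\bar\Theta$ is $E(\Theta^{-1}\mid Y)^{-1}$ for $\ell_S$ and $E(\Theta\mid Y)$ otherwise. The posterior of $Q$ is invariant under sign changes and under rotations of the last $p-m$ coordinates. Hence
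$$\bar\Theta=I+V\Xi V^\top\in\mathcal S(Y),\qquad \Xi=\operatorname{diag}\{g(\bar\xi_j)-1\}.$$
Expanding each loss gives
$$E\{\operatorname{Reg}_\ell(\hat\Theta)\mid Y\}=E\{\ell(\bar\Theta,\Theta^*)\mid Y\}+\ell(\hat\Theta,\bar\Theta).\tag{6}$$
The first term is at least $c\sum_{j\le m}\operatorname{var}(Q_{jj}\mid Y)$. Proposition 1(a) with $R=\lceil C_0k\rceil$ therefore proves the first bound.

For the second bound, take $R=\lceil C_0H\rceil\ge2H$. With probability at least $c$, Proposition 1(b) gives
$$\Xi_{RR}\ge\omega,\qquad\text{where }\ \omega=ck\epsilon/R=ck/(p\epsilon^2)\le1 .$$
Moreover $\Xi_{jj}\le Ck/j$, because the $\bar\xi_j$ are nonincreasing and sum to $k$.

Let $s=\lceil\alpha p\rceil$ for a small absolute constant $\alpha$. Choose $c_0$ so small that $R\le s$ and $Ck/s\le\omega/8$. With probability tending to one,
$$\|w_{\mathcal I}\|^2\le1/4\quad\text{for all unit }w\in\operatorname{span}(v_1,\dots,v_R)\text{ and all coordinate sets }|\mathcal I|\le2s .\tag{7}$$
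Indeed, this span is uniformly distributed, so it has the law of the range of a $p\times R$ Gaussian matrix. For small $\alpha$, the least singular value of that matrix exceeds $0.8\sqrt p$ with probability tending to one. A given set of $2s$ rows has norm below $0.4\sqrt p$ except with probability $e^{-p/32}$, and $\binom p{2s}\le e^{p/64}$.

Now write $\hat\Theta=I+D+\hat L$, with $D$ diagonal and $\hat L\succeq0$ of rank at most $H$. Let $\mathcal I=\{j:D_{jj}>\omega/4\}$. We claim that, on the two events above,
$$\hat\Theta-\bar\Theta=D+\hat L-V\Xi V^\top$$
has at least $R/2$ singular values of size at least $\omega/8$.

If $|\mathcal I|\ge2s$, Weyl's inequality shows that its $s$-th largest eigenvalue is at least $\omega/4-\Xi_{s+1,s+1}\ge\omega/8$.

If $|\mathcal I|<2s$, take a unit vector $w$ as in (7), and let $\tilde w$ be $w$ with the coordinates in $\mathcal I$ set to zero. Then
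$$\tilde w^\top D\tilde w\le\tfrac14\omega\|\tilde w\|^2,\qquad \tilde w^\top V\Xi V^\top\tilde w\ge\omega(\tilde w^\top w)^2=\omega\|\tilde w\|^4\ge\tfrac34\omega\|\tilde w\|^2 .$$
By (7), the multiples of these vectors $\tilde w$ form a space of dimension $R$. Intersecting it with $\ker\hat L$ shows that $\hat\Theta-\bar\Theta$ has at least $R-H\ge R/2$ eigenvalues at most $-\omega/2$. This proves the claim.

Since $I\preceq\bar\Theta\preceq CI$, each loss satisfies
$$\ell(\hat\Theta,\bar\Theta)\ge c\sum_j\min\{s_j(\hat\Theta-\bar\Theta)^2,1\}.$$
For $\ell_S$ and $\ell_P$, this follows by diagonalizing $\bar\Theta^{-1/2}\hat\Theta\bar\Theta^{-1/2}$. Both terms in (6) are nonnegative, so the Bayes regret is at least
$$cR\omega^2\ge ck^2H^{-1/3}n^{-2/3}.$$
Combining this with the first bound completes the proof. ∎

#### Proof of Theorem 2

By scale equivariance, take $\sigma^2=1$, so that $x_j\le1$. Put $\kappa_0=(K/N)^{2/3}$, which is small when $c_0$ is small. Steps 1–4 take place on the event $\mathcal E$ of Lemma 3. There, both $x_l$ and $\hat x_l$ are *slopes at $l$*, as defined before Lemma 4.

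The density of $\mu$ is at most $C\sqrt{t_+-t}$, and is of that order away from $t_-$. Hence (E2) gives
$$t_+-t_j\asymp(j/N)^{2/3}\quad(2K\le j\le m/2),\qquad t_j\ge t_-+c\quad(j\le m/2),\qquad|\hat\sigma^2-1|\le CK/N .$$
For the function $B$ in (11), the same condition gives
$$B(t,b)\le CN\kappa^{3/2}\qquad\text{if }\ \kappa_0\le\kappa\le C,\quad b\asymp\kappa,\quad t\ge t_-,\quad|t-t_+|\le2\kappa .\tag{8}$$
Write $h_l=|\hat x_l-x_l|$. Steps 1 and 2 prove
$$\sum_{l\le H}t_l^2h_l^2\le C\kappa_0\log^2N .\tag{9}$$

*Step 1: the edge and the bulk.* By Lemma 6 and (8), the indices with $|t_l-t_+|\le\kappa_0$ contribute at most $C\kappa_0\log N$.

For $\kappa=2^a\kappa_0$, $a\ge0$, cover the points $t_l$ with $l\le H$ and $t_+-t_l\in[\kappa,2\kappa]$ by $O(1)$ windows of half-width $c\kappa$. By Lemma 5(c), the slopes in each window lie in an interval of length $CK\log N/(N\kappa)$. Lemma 6 and (8) bound the contribution by $CK\log^2N/(N\sqrt\kappa)$. Summing over $a$ gives $C\kappa_0\log^2N$.

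*Step 2: the outliers.* At most $K$ of the $t_j$ exceed $t_+$. Let $M=N\kappa_0^{-1/2}$. For $t>t_++\kappa_0$, condition (E2) gives
$$\sum_{t_j\le t_+}(t-t_j)^{-2}\le m\int(t-s)^{-2}d\mu(s)+2K(t-t_+)^{-2}\le CM/t^2 .$$
For each $i$ with $t_i>t_++\kappa_0$, define
$$A_i(r)=\log N+\sum_{j:\ t_j>t_+,\ t_j/t_i\in[1/2,2]}\frac{r^2t_i^2}{r^2t_i^2+(t_j-t_i)^2}.$$
Then $B(t_i,rt_i)\le A_i(r)+CMr^2$. Since $1\le A_i\le2K$, there is $r_i$ with $A_i(r_i)=Mr_i^2$, and $1/N\le r_i\le\sqrt2\kappa_0\le1/8$.

Let $I_i$ be the window with centre $t_i$ and half-width $b_i=r_it_i$. Lemma 6 yields
$$\sum_{t_l\in I_i}t_l^2h_l^2\le C\log N\,\frac{(Mr_i^2)^2}{N^2r_i^2}=C\log N\,\frac{M}{N^2}A_i(r_i).$$
Choose a subfamily of these intervals that has the same union and covers no point more than twice. For $t_j/t_i\in[1/2,2]$,
$$\frac{b_i^2}{b_i^2+(t_j-t_i)^2}\le\frac{2b_i}{b_i+|t_j-t_i|}\le\int_{I_i}\frac{ds}{\max\{|s-t_j|,\ t_j/(2N)\}},\qquad I_i\subset[0,3t_j].$$
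For fixed $j$, the sum of these terms over the subfamily is at most $C\log N$. Thus $\sum_iA_i(r_i)\le CK\log N$ over the subfamily. Since $MK/N^2=\kappa_0$, this proves (9).

*Step 3: the omitted components.* We show that
$$0\le1-x_j\le CK(\log N)\,N^{-1/3}j^{-2/3}\qquad(k<j\le m).$$

- For $2K\le j\le m/2$, this is Lemma 5(c).
- For $j>m/2$, apply Lemma 5(b) to the indices $\lfloor m/4\rfloor$ and $j$, whose eigenvalues differ by at least $c$. It gives $1-x_j\le1-x_{\lfloor m/4\rfloor}+C\log N/N$.
- For $k<j<2K$, interlacing and (E1) place both $t_j$ and $t_{\lceil2K\rceil}$ within $C\kappa_0$ of $t_+$. Lemma 5(a) and (8) then give $|x_j-x_{\lceil2K\rceil}|\le C\sqrt{\kappa_0}=C(K/N)^{1/3}$.

Consequently,
$$\sum_{H<j\le m}(1-x_j)^2\le CK^2(\log N)^2N^{-2/3}H^{-1/3}.$$
If $p>n$, let $x_0$ be the normalized trace of $\Theta^{-1}$ on the null space of $Y$. Since $I-\Theta^{-1}$ has rank at most $k$ and eigenvalues in $[0,1]$, we have $0\le1-x_0\le k/(p-n)$.

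*Step 4: the regret.* With $f(z)=z-\log z-1$,
$$\operatorname{Reg}_{\ell_S}(\hat\Theta_H)=\sum_{l\le H}f\big(\max\{x_l/\hat x_l,\ \hat\sigma^2x_l\}\big)+\sum_{H<j\le m}f(\hat\sigma^2x_j)+(p-m)f(\hat\sigma^2x_0),$$
where the last term is absent if $p<n$. On $\mathcal E$, all arguments lie in $[c,C]$, where $f(z)\le C(z-1)^2$. The $l$-th argument in the first sum differs from one by at most $Ct_lh_l+|\hat\sigma^2-1|$. By (9) and Step 3, the regret is at most
$$C\kappa_0\log^2N+CK^2(\log N)^2N^{-2/3}H^{-1/3}+CK^2/N .$$
The last term is dominated by the second.

*Step 5: the complement of $\mathcal E$.* By (12), every argument of $f$ always lies in $[c(t_m^0)^2/t_1^0,\ Ct_1^0]$. The regret is therefore at most $CN(1+t_1^0+|\log t_m^0|)$. We have $E(t_1^0)^2\le C$, and the inverse Wishart mean gives $E(1/t_m^0)\le Nm/(N-m-1)\le CN$. So the second moment of the regret is at most $CN^3$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $O(N^{-7/2})$. ∎

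#### Proof of Corollary 1

For (a), apply Theorem 2 with $H=k^4$ to bound $\mathfrak R_\ell(k,\infty)$, use $K\le Ck\log^9n$, and compare with Theorem 1. For (b), set $k=H$ in both theorems. ∎

### A.2 Auxiliary lemmas

Lemmas 1 and 2 are in the setting of Proposition 1. By invariance, we may take $P$ to project onto the first $k$ coordinates.

**Lemma 1.** There is a random variable $\Gamma$ with $E\Gamma\le C(k/p)^{2/3}$ such that, for all unit vectors $v$, with $q=v^\top Pv$,
$$\frac{\|Yv\|-\sqrt n-\sqrt p}{\sqrt p}\le\Gamma+\frac{\epsilon q}2-\frac{q^2}{16}.\tag{10}$$

*Proof.* Let $\Gamma$ be the smallest number for which (10) holds. For unit vectors $u,v$, put $w=\Theta^{1/2}v$. We compare $u^\top Zw$ with $\|w\|g^\top u+h^\top w$, where $g\in\mathbb R^n$ and $h\in\mathbb R^p$ are independent standard normal vectors. The increment variance of the second process exceeds that of the first by
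$$(\|w\|-\|w'\|)^2+2(1-u^\top u')(\|w\|\|w'\|-w^\top w')\ge0 .$$
By the Sudakov–Fernique inequality, which remains valid after adding a common deterministic function to both processes (Vitale, 2000), the second process has the larger expected supremum.

Let $h_1=Ph$, $\zeta_1=\|g\|-\sqrt n$ and $\zeta_2=\|h\|-\sqrt p$. Then $E\zeta_i\le0$ and $E\zeta_i^2\le2$. The second process is at most
$$\|g\|\sqrt{1+\theta q}+\|h\|\sqrt{1-q}+\|h_1\|\sqrt{(1+\theta)q}.$$
Use $\sqrt{1+\theta q}\le1+\theta q/2$, $\sqrt{1-q}\le1-q/2-q^2/8$ and $\theta\sqrt n=(1+\epsilon)\sqrt p$. The last display is then at most
$$\sqrt n+\sqrt p+\zeta_1+\zeta_2+\sqrt p\,(\epsilon q/2-q^2/8)+\zeta\sqrt q,$$
where $\zeta=\theta|\zeta_1|+|\zeta_2|+\sqrt{1+\theta}\,\|h_1\|$ satisfies $E\zeta^2\le Ck$. Hence
$$E\Gamma\le E\max_{q\ge0}\big(\zeta\sqrt{q/p}-q^2/16\big)\le CE(\zeta^2/p)^{2/3}\le C(k/p)^{2/3}.\qquad∎$$

**Lemma 2.** If $C_0$ is large and $\epsilon_0$ is small, then $E\sum_{j\le2R}z_j\ge-CR\epsilon^2$ and $E\sum_{j\le k}z_j\ge ck\epsilon^2$.

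*Proof.* We use the band reduction of Bloemendal and Virág (2016). Let $(J+1)r\le m/2$ and $\vartheta\ge0$. Let $Y'$ be $Z$ with its first $r$ columns multiplied by $\sqrt{1+\vartheta}$.

For $i=1,\dots,Jr$ in turn, rotate rows $i,\dots,n$ of $Z$ so that column $i$ vanishes below the diagonal. Then rotate columns $i+r,\dots,p$ so that row $i$ vanishes beyond column $i+r$. At each step the unreduced entries remain independent and standard normal, and the column rotations commute with the scaling. In row $i$, the entries $(i,i)$ and $(i,i+r)$ have laws $\chi_{n-i+1}$ and $\chi_{p-r-i+1}$, and all other entries have mean zero.

Recall that $E\chi_j\ge\sqrt{j-1}$, and put $a=\sqrt{n-Jr}$ and $b=\sqrt{p-(J+1)r}$. After scaling, the mean of the first $Jr$ rows splits into $r$ bidiagonal blocks. Each block dominates entrywise the $J\times(J+1)$ matrix $X$ with diagonal $(a\sqrt{1+\vartheta},a,\dots,a)$ and superdiagonal entries $b$.

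The sum of the $r$ largest singular values is convex and does not increase when rows are deleted. Jensen's inequality therefore gives
$$E\sum_{j\le r}s_j(Y')\ge r\|X\|.$$
For $u\in\mathbb R^J$, with $u_{J+1}=0$,
$$\|X^\top u\|^2=(a+b)^2\|u\|^2+(a^2\vartheta-ab)u_1^2-ab\sum_{j\le J}(u_j-u_{j+1})^2 .$$

For the first claim, take $\vartheta=0$, $r=2R$, $J=\lceil1/\epsilon\rceil$ and $u_j=\sin\{\pi j/(J+1)\}$. Then $\|X\|^2\ge(a+b)^2-\pi^2ab\,\epsilon^2$ and $a+b\ge\sqrt n+\sqrt p-C\sqrt p\,\epsilon^2$. Since $d_j\ge s_j(Z)$, the claim follows.

For the second, take $\vartheta=\theta$, $r=k$, $J=\lceil4/\epsilon\rceil$ and $u_j=(J+1-j)/J$. Now $Jk/p\le C\epsilon^2/C_0$, so $a\theta/b\ge1+\epsilon/2$. Thus
$$\|X\|^2\ge(a+b)^2+ab\,\frac{\epsilon/2-1/J}{J}\ge(a+b)^2+\frac{ab\,\epsilon^2}{20}.$$
Also $a+b\ge\sqrt n+\sqrt p-C\sqrt p\,\epsilon^2/C_0$. Taking $C_0$ large finishes the proof. ∎

The remaining lemmas are in the setting of Theorem 2, with $\sigma^2=1$, $t_j^0=s_j(Z)^2/N$ and $\kappa_0=(K/N)^{2/3}$. For $t,b>0$, define
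$$B(t,b)=\sum_{j\le m}\frac{b^2}{b^2+(t_j-t)^2}+\frac{Nb^2}{t^2}+\log N .\tag{11}$$

**Lemma 3.** For all indices where the quantities are defined,
$$t_j^0\le t_j,\qquad t_{j+k}\le t_j^0,\qquad t_m^0\le t_jx_j\le t_1^0 .\tag{12}$$
Moreover, the following hold on an event $\mathcal E$ of probability at least $1-N^{-10}$.

- (E1) $t_m^0\ge t_-/2$ and $t_1^0\le t_++\kappa_0$.
- (E2) $|\#\{j:t_j>t\}-m\mu(t,\infty)|\le K$ for all $t$.
- (E3) $G_j(x_j)\le30\log N$ for all $j\le m$.

*Proof.* The matrix $YY^\top-ZZ^\top$ is positive semidefinite of rank at most $k$, which gives the interlacing. If $u_j$ is the $j$-th left singular vector of $Y$, then $u_j$ lies in the range of $Z$ and $Nt_jx_j=\|Z^\top u_j\|^2$. This proves (12).

Ledoux and Rider (2010, Theorem 2) give $\Pr\{t_1^0\ge t_+(1+\delta)\}\le Ce^{-cN\delta^{3/2}}$ for $0<\delta\le1$. Together with the Gaussian singular value bound, this yields (E1).

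Götze and Tikhomirov (2011, Theorem 1.1, with $\varkappa=\alpha=1$) give
$$\sup_t|\#\{j:t_j^0>t\}-m\mu(t,\infty)|\le(\log m\,\log\log m)^8$$
except with probability $Ce^{-c\log m\log\log m}$. Interlacing then yields (E2).

For (E3), label the singular triples in uniformly random order. The density of the singular values and vectors, relative to Lebesgue and Haar measure, is proportional to
$$\prod_jd_j^{N-m}e^{-x_jd_j^2/2}\prod_{i<j}|d_i^2-d_j^2| ,$$
with no ordering constraint. Condition on all singular vectors and on $d_j$ for $j\ne i$. This fixes $x_i$. The variable $s=d_i\sqrt{x_i}$ then has density $2|F(s)|/\|F\|_1$ on $(0,\infty)$. Here $F$ is $e^{-s^2/2}$ times a polynomial of degree less than $2N$, $|F|$ is even, and norms are taken over $\mathbb R$. By definition,
$$G_i(x_i)=2\log\{\|F\|_\infty/|F(s)|\}.$$

The orthonormal Hermite functions are bounded by one. Expanding $F$ in them gives $\|F\|_\infty^2\le2N\|F\|_2^2\le2N\|F\|_\infty\|F\|_1$. Therefore
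$$\Pr\{G_i(x_i)>30\log N,\ s\le N\}\le N\cdot2N^{-15}\cdot2N .$$
On (E1), (12) gives $s\le N$. A union bound over $i$ completes the proof. ∎

Call $x$ a *slope at $i$* if $t_ix\in[t_-/2,2t_+]$ and
$$\Phi_i(t)-\Phi_i(t_i)\le Nx(t-t_i)+30\log N\qquad(t>0).\tag{13}$$
On $\mathcal E$, $x_i$ is a slope at $i$, and hence so is $\hat x_i$. The remaining lemmas are deterministic statements on $\mathcal E$. The first counts eigenvalues by the classical device of sweeping a point mass onto an interval.

**Lemma 4.** For $0<\eta\le b\le t_i/2$,
$$\sum_{j\ne i}\log\Big\{1+\frac{\eta^2}{(t_j-t_i)^2}\Big\}\le30\log N+C\frac\eta b\,B(t_i,b).$$

*Proof.* Choose $\rho\in(0,1)$ with $(\rho^{-1}-\rho)/2=\eta/b$, and put $\zeta_0=\rho\sqrt{-1}$. Let $\zeta$ on the unit circle have the Poisson kernel at $\zeta_0$ as its law, and set $\tau=b\operatorname{Re}\zeta$. Then $E\tau=0$ and $E\tau^2=b^2(1-\rho^2)/2\le\eta b$.

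Write a real number $s$ as $b(a+1/a)/2$, where $|a|=1$ if $|s|\le b$, and otherwise $a$ is real with $|a|\le b/|s|$. For nonzero complex $\zeta$,
$$\frac b2\Big(\zeta+\frac1\zeta\Big)-s=-\frac b{2a}(1-a\zeta)(1-a/\zeta).$$
On the unit circle, $|1-a/\zeta|=|1-\bar a\zeta|$. Applying Poisson's formula, and comparing with the same factorization at $\zeta_0$, gives
$$\tfrac12\log(s^2+\eta^2)-E\log|\tau-s|=\log\frac{|1-a/\zeta_0|}{|1-\bar a\zeta_0|}.$$
If $|a|=1$, the right side equals $\log(1/\rho)\le\eta/b$. If $a$ is real, it is at most $a^2(\rho^{-2}-\rho^2)/2\le3a^2\eta/b$. In both cases it is at most $3(\eta/b)\min(1,b^2/s^2)$.

Now average (13) at $t=t_i+\tau$. Use the last bound with $s=t_j-t_i$, together with $E\log(1+\tau/t_i)\ge-\eta b/t_i^2$. ∎

**Lemma 5.**

(a) If $b\le t/8$, all slopes at indices with $|t_i-t|\le b$ lie in one interval of length $CB(t,b)/(Nb)$.

(b) If $x,x'$ are slopes at $i\ne j$ and $1/N\le t_i/t_j\le N$, then $N(x-x')(t_i-t_j)\le C_1\log N$ for a constant $C_1$.

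(c) If $t_i\in[t_-+\kappa,t_+-\kappa]$ with $\kappa\ge1/N$, every slope $x$ at $i$ satisfies $|x-1|\le CK\log N/(N\kappa)$.

*Proof.* (a) Let $\tau$ be uniform on $[0,b]$ or on $[-b,0]$. At most $17B(t,b)$ indices $j$ satisfy $|t_j-t|\le4b$. For each of them,
$$E\log|t_i+\tau-t_j|-\log|t_i-t_j|\ge\log\{b/(2e)\}-\log(5b)\ge-C.$$
For the other indices, the increment is $\tau/(t-t_j)+O\{b^2/(t-t_j)^2\}$. The term $(N-m)\log t$ is expanded in the same way. Hence
$$E\Phi_i(t_i+\tau)-\Phi_i(t_i)\ge\psi\,E\tau-CB(t,b),\qquad \psi=\frac{N-m}t+\sum_{|t_j-t|>4b}\frac2{t-t_j}.$$
Comparing with (13) for both signs of $\tau$ gives $|Nx-\psi|\le CB(t,b)/b$, and $\psi$ does not depend on $i$.

(b) Lemma 4 at $j$, with $b=t_j/2$ and $\eta=t_j/N$, shows that $|t_l-t_j|\ge t_jN^{-17}$ for all $l\neq j$. At $t=t_j(1+N^{-19})$ we therefore have $\Phi_j(t)\ge\Phi_j(t_j)-C$, and
$$\Phi_i(t)=\Phi_j(t)+2\log\frac{|t-t_j|}{|t-t_i|}\ge\Phi_j(t_j)-C\log N .$$
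Since $Nx(t-t_j)\le1$, inequality (13) gives
$$\Phi_j(t_j)-\Phi_i(t_i)\le Nx(t_j-t_i)+C\log N.$$
Add the same inequality with $i$ and $j$ exchanged.

(c) The Marchenko–Pastur law has bounded density here, since $\gamma\ne1$. On its support,
$$\mathrm{p.v.}\int\frac{d\mu(s)}{t-s}=\frac{t-1+m/N}{2(m/N)t}.$$
So $U(t)=(N-m)\log t+2m\int\log|t-s|\,d\mu(s)$ has derivative $N$ on $[t_-,t_+]$.

Let $\tau$ be uniform on $[0,\kappa]$ or on $[-\kappa,0]$, and put
$$\phi(s)=E\log|t_i+\tau-s|-\log\max(|t_i-s|,1/N).$$
This function vanishes at infinity. Its variation on $|s-t_i|\le2\kappa$ is at most $C\log N$, and elsewhere $|\phi'(s)|\le C\kappa/(s-t_i)^2$. By (E2) and integration by parts,
$$\sum_{j\ne i}\phi(t_j)\ge m\int\phi\,d\mu-CK\log N.$$
The truncation at $1/N$ changes $m\int\phi\,d\mu$ by $O(1)$. Therefore
$$E\Phi_i(t_i+\tau)-\Phi_i(t_i)\ge EU(t_i+\tau)-U(t_i)-CK\log N=N\,E\tau-CK\log N .$$
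Compare with (13) for both signs of $\tau$. ∎

**Lemma 6.** Let $b\le t/8$ and $\mathcal W=\{i:|t_i-t|\le b\}$. If all $x_i$ and $\hat x_i$ with $i\in\mathcal W$ lie in an interval of length $\delta$, then
$$\sum_{i\in\mathcal W}(\hat x_i-x_i)^2\le C\delta\,\frac{B(t,b)}{Nb}\log N .$$
One may always take $\delta=CB(t,b)/(Nb)$.

*Proof.* The last statement is Lemma 5(a). Write $B=B(t,b)$ and $h_i=|\hat x_i-x_i|$, and discard indices with $h_i=0$. Put $\eta_i=4C_1\log N/(Nh_i)$.

Repeatedly select a remaining index $i$ with the largest $h_i$, and remove it together with every remaining $j$ such that $|t_j-t_i|\le\eta_j$. Each such $j$ has $h_j\le h_i\min(1,\eta_i/|t_j-t_i|)$. So the sum of $h_j^2$ over the indices removed with $i$ is at most
$$2h_i^2\sum_{j\in\mathcal W}\frac{\eta_i^2}{\eta_i^2+(t_j-t_i)^2}\le Ch_i^2\Big(\log N+\frac{\eta_i}bB\Big)\le Ch_i\frac B{Nb}\log N .$$
When $\eta_i\le b$, the first inequality follows from Lemma 4 and $B(t_i,b)\le CB$. When $\eta_i>b$, it follows from $|\mathcal W|\le2B$. The second inequality uses the definition of $\eta_i$ and $h_i\le CB/(Nb)$.

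Let $J_i$ be the interval with endpoints $x_i$ and $\hat x_i$. Two selected indices with $t_i>t_j$ satisfy $t_i-t_j>\max(\eta_i,\eta_j)$. By Lemma 5(b),
$$\max J_i-\min J_j\le\min(h_i,h_j)/4.$$
The middle halves of the selected intervals are thus disjoint, so the selected $h_i$ sum to at most $2\delta$. Summing the previous bound over the selected indices proves the lemma. ∎
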